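# Near-Tight Trade-offs between Computation, Measurements and Screening Rounds for Tree Search on Navigable Fitness Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-guided protein engineering spends noisy fitness measurements, rounds of screening, and *in silico* evaluations of a pre-trained embedding. We determine, up to logarithmic factors, how far the last can replace the first two. We assume that fitness is linear in a $d$-dimensional embedding, that noise is Gaussian, and that the landscape is navigable: among sequences with at most $N$ mutations, some local move always closes a $1/\kappa$ fraction of the gap to the optimum.

Suppose $\kappa\ge 2N$ and the wild type has at least $2d$ single mutants. For every budget $Q$ of embedding evaluations between a fixed polynomial and $2^{\min\{d,N\}/26}$, finding an $\epsilon$-optimal sequence takes $\tilde\Theta(d\kappa^2/(\epsilon^2\log Q))$ measurements and $\tilde\Theta(\min\{d,\kappa\}/\log Q)$ rounds in the worst case. Tree search attains both bounds at once. The minimax frequentist regret is $\tilde\Theta(\min\{T,\kappa\sqrt{dT/\log Q}\})$. Once $\log Q$ exceeds $\min\{d,N\}$ by a logarithmic factor, the cost is one round and $\tilde\Theta(d\min\{d,N\}/\epsilon^2)$ measurements. If one-way functions exist, a polynomial gap between efficient and unrestricted algorithms remains when the embedding is given as an explicit circuit.

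## 1 Introduction

Directed evolution improves a protein through repeated mutation and screening (Arnold 1998). Machine learning now guides many such campaigns. A pre-trained network embeds each sequence, a regression model maps embeddings to fitness, and a search procedure consults the model to choose the next screen (Yang, Wu, and Arnold 2019). The premise is that cheap computation can stand in for expensive experiments.

Classical bandit theory does not quantify this substitution. It assumes that the learner can list all actions, or can maximize any surrogate over them. In sequence design there are exponentially many actions, and the features of each are unknown until the network has been run on it.

**Practical considerations in screening with a black-box embedding.** Qiu et al. (2024) replace global maximization by a local tree search from the wild type. They state a Bayesian regret bound whose leading term matches that of global methods, and they argue that learning makes the sample complexity quadratic in the tree depth. Their analysis requires local search to succeed on *every sampled surrogate*. They leave a frequentist bound open.

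The success of directed evolution suggests something weaker, namely that local search makes progress on the *true* fitness. A surrogate with wrong coefficients may still be rugged. We ask how many measurements and rounds are needed under this weaker assumption, and how both numbers fall as the *in silico* search grows.

**Our approach.** We spend computation in two ways.

1. *Lookahead saves measurements.* Looking $k$ moves ahead multiplies the guaranteed gain by about $k$. It multiplies the error of selecting among the candidates by only about $\sqrt k$.
2. *Speculation saves rounds.* When the search meets a sequence that the data cannot predict, it branches on all possible values of its fitness. If any branch, even a wrong one, meets $k$ such sequences, we screen them together. Otherwise the correct branch has finished.

**Results.** Let $Q$ be the number of embedding evaluations. Assume a linear, $\kappa$-navigable fitness with Gaussian noise (Section 3.1), $\kappa\ge2N$, and at least $2d$ single mutants. We prove the following minimax rates. Here $\iota$ is logarithmic in the problem parameters and **does not depend on $Q$**, $\tilde\Theta$ hides powers of $\iota$, and $c,C$ are universal constants.

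| Computation | Measurements | Rounds |
|---|---|---|
| $C\iota\le\ln Q\le c\min\{d,N\}$ | $\tilde\Theta\left(\dfrac{d\kappa^2}{\epsilon^2\ln Q}\right)$ | $\tilde\Theta\left(\dfrac{\min\{d,\kappa\}}{\ln Q}\right)$ |
| $\ln Q\ge C\iota\min\{d,N\}$ | $\tilde\Theta\left(\dfrac{d\min\{d,N\}}{\epsilon^2}\right)$ | $1$ |

The first row is the main result, and we also determine the minimax regret in that regime. The lower bounds apply to all algorithms, including those that recombine sequences or make arbitrary jumps. Assuming one-way functions, we also separate polynomial-time from unrestricted algorithms when the embedding is fully known.

## 2 Related Work

**Protein engineering and search algorithms.** Romero, Krause, and Arnold (2013) applied Gaussian process bandits in the laboratory. AdaLead (Sinai et al. 2020) and PEX (Ren et al. 2022) search a learned surrogate locally. Yuan et al. (2022) and Qiu et al. (2024) study the Bayesian regret of evolutionary search, and the latter is the closest work to ours. Ma and Zhao (2026) study the experimental cost of certifying a design in surrogate-driven search.

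**Bandit learning.** Linear bandits have regret $\tilde O(d\sqrt T)$, attainable with $\tilde O(d)$ model updates (Abbasi-Yadkori, Pál, and Szepesvári 2011). One exact linear optimization per step suffices for this rate (Gopalan 2027), but we have no such oracle. For small menus of actions fixed in advance the rate is $\tilde O(\sqrt{dT})$ (Chu et al. 2011). For arbitrary adaptive menus of size $b$, Jin (2026) obtains $\tilde O(\min\{b,d\}^{1/4}\sqrt{dT})$. Ruan, Yang, and Zhou (2021) study the number of batches when the menus are supplied to the learner. Our core set, with a restart when an uncovered feature appears, follows Yin et al. (2022). We add the branching on guessed outcomes.

**Reusing data.** A long search can overfit its surrogate. The estimator we use to prevent this combines lazy corrections (Hardt and Rothblum 2010) with description-length arguments (Dwork et al. 2015; Blum and Hardt 2015). It lies outside the class of noise-adding mechanisms for which Wang, Lei, and Fienberg (2016) give a polynomial lower bound.

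**Computational barriers.** Cryptographic gaps in sample complexity appear in Decatur, Goldreich, and Ron (1999) and Shalev-Shwartz, Shamir, and Tromer (2012). Kane et al. (2022) show that reinforcement learning with linear value functions can be intractable. Our problem is always tractable, and we find the polynomial price of solving it efficiently. Our hard instances draw on staircase fitness functions (van Nimwegen and Crutchfield 2001) and on chain constructions for round complexity (Nemirovski 1994; Brânzei and Li 2022).

## 3 Method

### 3.1 Problem Formulation

Consider sequences of length $L$ over $q\ge2$ letters. Let $|x|$ be the number of mutations of $x$ relative to the wild type $x^{wt}$. The search region is $\bar{\mathcal X}=\{x:|x|\le N\}$, where $1\le N\le L$.

Each $x$ has a known set of *moves* $\mathcal N(x)\subseteq\bar{\mathcal X}$ of size at most $b$. This set contains $x$ and all its single-site variants in $\bar{\mathcal X}$. Write $\mathcal N^k(x)$ for the sequences reachable in $k$ moves. For a fitness $F$, put $F^\star=\max_{\bar{\mathcal X}}F$ and $\operatorname{gap}(x)=F^\star-F(x)$.

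**Assumption 3.1.** $F(x)=\langle\theta,\phi(x)\rangle$, where $\theta$ and all $\phi(x)$ lie in the unit ball of $\mathbb R^d$. Measuring $x$ returns $F(x)$ plus independent standard Gaussian noise.

**Condition 3.2 (Navigability).** For a known $\kappa\ge1$, every $x\in\bar{\mathcal X}$ has a move $y\in\mathcal N(x)$ with
$$F(y)-F(x)\ge\operatorname{gap}(x)/\kappa .$$

Additive landscapes satisfy this with $\kappa=N$ if a move may exchange one mutation for another. Indeed, the gap is then a sum of the gains of at most $N$ available moves.

The condition also follows from the hypotheses of Qiu et al., imposed on the true fitness alone. Suppose $F=f^\star\circ\phi$, where $f^\star$ is concave on a ball of radius $R_0$ containing $\phi(\bar{\mathcal X})$. Suppose one move matches the best value of $f^\star$ on that ball within distance $r\le2R_0$ of the current embedding. Stepping toward the optimum then gives $\kappa=2R_0/r$.

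**Definition 3.3 (Resources).** An *instance* is a pair $(\phi,\theta)$ satisfying Assumption 3.1 and Condition 3.2. Both parts are unknown. An algorithm may *embed* any $x\in\bar{\mathcal X}$, which reveals $\phi(x)$. It may measure or output any sequence it has embedded. A *round* is a batch of measurements chosen before any of their outcomes is seen.

We write $Q$, $T$ and $R$ for hard caps on embeddings, measurements and rounds. An algorithm *solves* an instance if its output has gap at most $\epsilon$ with probability at least $2/3$. If it measures $x_1,\dots,x_T$, its regret is
$$\operatorname{RGT}(T)=\mathbb E\sum_{t=1}^T\operatorname{gap}(x_t).$$

### 3.2 Meta Algorithm

A *search program* requests at most $P_0$ fitness values and then outputs a sequence. Any mutation and recombination heuristic with a fixed random seed is an example. A run is *$\eta$-accurate* if every request is answered within $\eta$. The meta algorithm runs such a program using few rounds.

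**Anchors.** Fix $\tau\in(0,1)$. For a list $Z$ of sequences, called *anchors*, let
$$V_Z=\tau^2I+\sum_{z\in Z}\phi(z)\phi(z)^\top .$$
We say $Z$ *covers* $x$ if $\phi(x)^\top V_Z^{-1}\phi(x)\le1$. The *weights* of $x$ are $w_z=\phi(z)^\top V_Z^{-1}\phi(x)$.

Only anchors are measured, and there will be at most $n=\lceil4d\log_2(2/\tau)\rceil$ of them. The subroutine $\mathrm{Cascade}(w)$ of Section 4.2 estimates $\sum_zw_zF(z)$. Let $G$ be a grid of $\lceil\sqrt k/\tau\rceil$ numbers such that every point of $[-1,1]$ is within $\tau/\sqrt k$ of $G$.

> **Algorithm 1: Speculative search** (search program $\mathcal S$, integer $k\ge1$, accuracy $\tau$)
>
> 1. Start with an empty list $Z$ of measured anchors.
> 2. **Pass.** Run $\mathcal S$ from its initial state, with empty lists $Z'$ of unmeasured anchors and $g$ of guesses. When $\mathcal S$ requests $x$, embed it and proceed as follows.
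>    - If $(Z,Z')$ does not cover $x$, append $x$ to $Z'$. If this makes $|Z'|=k$, abandon the whole pass and go to step 4. If it does not, fork into $|G|$ branches, each appending a different grid value to $g$. Branches are executed depth first.
>    - Let $(w,w')$ be the weights of $x$ on $(Z,Z')$. Answer $\mathrm{Cascade}(w)+\langle w',g\rangle$.
> 3. If all branches finish, return the list of their outputs.
> 4. **Screen.** Measure $Z'$ in one round, append it to $Z$, and go to step 2.

**Theorem 3.4.** *Let Assumption 3.1 hold, with no condition on the shape of the landscape. Let $\delta\in(0,1/3]$ and $P=(n+1)|G|^{k-1}P_0$. Algorithm 1 uses at most $P$ embeddings, at most $n/k$ rounds, and*
$$O\big(n\log^3(n/\tau)\,\log(P/\delta)/\tau^2\big)$$
*measurements. It returns at most $|G|^{k-1}$ sequences. With probability at least $1-\delta$, one of them is the output of a $3\tau$-accurate run of $\mathcal S$.*

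### 3.3 Trade-off Theory under Navigable Fitness

In the following theorems $0<\epsilon\le1/32$, and implicit constants are universal. The proofs are in Appendices A and B.

**Theorem 3.5 (Upper bounds).** *Let Assumption 3.1 and Condition 3.2 hold. Let $\delta\in(0,1/3]$, $\iota=\ln(bd\kappa/(\epsilon\delta))$, and let $k$ be an integer with $1\le k\le\kappa$.*

*(a) A sequence of gap at most $\epsilon$ can be found with probability $1-\delta$ using, simultaneously,*
$$Q=e^{O(k\iota)},\qquad T=O\Big(\frac{\iota^5d\kappa^2}{k\epsilon^2}\Big),\qquad R=O\Big(1+\frac{\iota\min\{d,\kappa\}}{k}\Big).$$

*(b) The same is possible with $Q=e^{O(\iota\min\{d,N\})}$, $T=O(\iota^5d\min\{d,N\}/\epsilon^2)$ and $R=1$.*

*(c) For a horizon $T$, put $\iota=\ln(2bd\kappa T)$ instead. Some algorithm with $Q=e^{O(k\iota)}$ has*
$$\operatorname{RGT}(T)=O\big(\iota^{5/2}\kappa\sqrt{dT/k}\big).$$

**Theorem 3.6 (Lower bounds).** *Let $d,N\ge4$, $\kappa\ge2N$ and $L(q-1)\ge2d$.*

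*(a) If $\max\{d,2^{10}\}\le Q\le2^{\min\{d,N\}/26}$, every algorithm that solves all instances has both*
$$T=\Omega\Big(\frac{d\kappa^2}{\epsilon^2\ln Q}\Big)\qquad\text{and}\qquad R=\Omega\Big(\frac{\min\{d,\kappa\}}{\ln Q}\Big).$$

*(b) For any $Q$, every algorithm that solves all instances has $T=\Omega(d\min\{d,N\}/\epsilon^2)$.*

*(c) For $Q$ as in (a), every algorithm has, on some instance,*
$$\operatorname{RGT}(T)=\Omega\big(\min\{T,\ \kappa\sqrt{dT/\ln Q}\}\big).$$

Taking $k=\lfloor\ln Q/(C\iota)\rfloor$ gives the table in Section 1. The next theorem shows that access to the code of the embedding does not remove the barrier.

**Theorem 3.7 (Explicit embeddings).** *Assume one-way functions exist. Take $q=2$, $d=N$, $L=\kappa=2N$, $\epsilon=1/32$, and single-site moves. For every $\eta>0$ there is a family of instances whose embeddings have circuits of size $\mathrm{poly}(N)$, with the following property. For every probabilistic polynomial-time algorithm that receives the circuit, and all large $N$, solving all instances of the family requires $T>N^{3-\eta}$ and $R>N^{1-\eta}$.*

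For these parameters, the algorithm of Theorem 3.5(a) with $k=1$ takes polynomially many arithmetic operations, $\tilde O(N^3)$ measurements and $\tilde O(N)$ rounds. Both exponents are therefore sharp. Unrestricted computation needs only $\tilde O(N^2)$ measurements and one round.

**Rate of the trade-off.** For $\kappa=2N$ and polynomial $Q$, the sample complexity is $\tilde\Theta(dN^2/\epsilon^2)$. In this sense the quadratic dependence on depth proposed by Qiu et al. is the right one. When $d\ge N$, one factor of $N$ is statistical and the other is computational.

If $\kappa$ is much larger than $\min\{d,N\}$, the trade-off ends in a sudden drop. The number of measurements falls by about $(\kappa/\min\{d,N\})^2$ while $\ln Q$ grows by only a factor $O(\iota)$.

**Comparison with earlier bandit results.** Single-move hill climbing must resolve gains of order $\epsilon/\kappa$. Self-normalized confidence sets do this with $\tilde O(d^2\kappa^2/\epsilon^2)$ measurements. Collecting fresh data at each step costs $\tilde O(d\kappa^3/\epsilon^2)$. Theorem 3.5 improves on both already at $k=1$. Theorem 3.4 divides the usual $\tilde O(d)$ rounds of a rarely switching method by $k$.

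**The frequentist question.** For a linear kernel, the leading term in the Bayesian bound of Qiu et al. is $\tilde O(d\sqrt T)$. Take $d=N$, $L=\kappa=2N$, $T\ge N^3$ and $Q=\mathrm{poly}(N)$. Theorem 3.6(c) then gives $\tilde\Omega(d^{3/2}\sqrt T)$. The true fitness in our hard instances satisfies their concavity and local search conditions (Remark B.2). Their leading term thus cannot be retained when those conditions hold for the true fitness alone.

**Kernel models.** The dimension enters Theorem 3.4 only through the bound on the number of anchors. If $\phi$ maps into a Hilbert space, a list of $n'$ anchors satisfies $n'\ln2\le2\gamma_{n'}$. Here $\gamma$ is the maximal information gain at noise variance $\tau^2$.

## 4 Full Algorithm

### 4.1 Tree Search with Lookahead

The search program behind Theorem 3.5 expands a tree of depth $k$ and commits to its best node. Set
$$\tau=\frac{\epsilon k}{48\kappa},\qquad I=\Big\lceil\frac{2\kappa}{k}\ln\frac8\epsilon\Big\rceil. \tag{1}$$

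> **Algorithm 2: Climb**
>
> 1. Set $x\leftarrow x^{wt}$.
> 2. Repeat $I$ times: request the fitness of all of $\mathcal N^k(x)$, and move to a sequence with the largest answer.
> 3. Output $x$.

Climb makes at most $P_0=Ib^k$ requests.

### 4.2 Fitness Estimation

Given an accuracy $\tau$, a failure probability $\delta$ and a cap $P$ on the number of queries, set
$$K=\Big\lceil\log_2\frac{64n}{\tau^2}\Big\rceil,\quad\alpha=\frac{\tau}{K+1},\quad\Lambda=\ln\frac{26K(P+n)}{\delta},\quad\nu=\Big\lceil\frac{64\Lambda}{\alpha^2}\Big\rceil .$$

The estimator keeps vectors $h_0,\dots,h_K$, with one coordinate per anchor. A new anchor is measured $K\nu$ times, in $K$ groups of size $\nu$. Its coordinate in $h_\ell$ starts at the mean of group $\ell$, and its coordinate in $h_0$ starts at zero. The total number of measurements is at most
$$nK\nu=O\big(n\log^3(n/\tau)\log((P+n)/\delta)/\tau^2\big). \tag{2}$$

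> **Algorithm 3: Cascade**$(w)$, for $\|w\|\le1$
>
> 1. While some $\ell<K$ has $|\langle w,h_{\ell+1}-h_\ell\rangle|>\alpha$, take the smallest such $\ell$ and set
> $$h_\ell\leftarrow h_\ell+\alpha\operatorname{sign}(\langle w,h_{\ell+1}-h_\ell\rangle)\,w .$$
> 2. Return $\langle w,h_0\rangle$.

The vectors persist across queries, branches and passes. Each layer is corrected less often than the one below it, and with high probability the top layer never influences an answer.

We also use a batch version, $\mathrm{Score}_\tau(\mathcal C)$, which keeps its anchors between calls. It embeds the sequences of $\mathcal C$ in turn and appends each uncovered one to the anchors. It measures the new anchors in one round. It then applies Cascade to the weights of every sequence in $\mathcal C$.

## 5 Limitations

The lower bounds are worst-case statements about artificial landscapes, and natural proteins may be easier. The upper bounds need exact realizability, and Theorem 3.5 needs a known bound on $\kappa$. Their logarithmic factors are large, and we report no experiments. The transition between the two regimes is located only up to a factor $O(\iota)$ in $\ln Q$. We do not claim matching bounds when $\kappa<2N$ or $L(q-1)<2d$.

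## 6 Conclusion

On navigable landscapes that are linear in a black-box embedding, worst-case measurements and screening rounds both scale inversely with the logarithm of the *in silico* budget, until exhaustive search becomes affordable. In the parameter range of Theorem 3.6, tree search with lookahead and speculation attains this trade-off up to logarithmic factors.

## A Proof of Theorems 3.4 and 3.5

### A.1 Estimation Error and Optimization Error

The first two lemmas are proved in Appendix C.

**Lemma A.1.** *A list covers its own members, and appending anchors preserves coverage. A list built by appending only uncovered sequences has length at most $n$. If $Z$ covers $x$, the weights of $x$ satisfy*
$$\|w\|\le1,\qquad\Big|F(x)-\sum_zw_zF(z)\Big|\le\tau .$$

A *client* is a deterministic procedure that adds at most $n$ anchors and makes at most $P$ queries to Cascade, in any order. Each query has norm at most one and is supported on the current anchors. The client may depend on the instance, but it sees the measurements only through the answers.

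**Lemma A.2.** *For every client, with probability at least $1-\delta$, every query $w$ is answered within $\tau$ of $\sum_zw_zF(z)$. On this event Cascade makes at most $8n/\alpha^2$ updates in total.*

Together, the two lemmas show that all answers of $\mathrm{Score}_\tau$ are $2\tau$-accurate with probability $1-\delta$.

**Lemma A.3.** *Let $\epsilon\le1$, $k\le\kappa$ and $\rho=k/(2\kappa)$, with $\tau,I$ as in (1). If $x'\in\mathcal N^k(x)$ has fitness within $6\tau$ of the maximum over $\mathcal N^k(x)$, then*
$$\operatorname{gap}(x')\le(1-\rho)\operatorname{gap}(x)+\rho\epsilon/4 .$$
*After $I$ such steps from any start, the gap is at most $\epsilon/2$. In particular, this holds for every $3\tau$-accurate run of Climb.*

*Proof.* Apply Condition 3.2 $k$ times. Some member of $\mathcal N^k(x)$ then has gap at most $e^{-k/\kappa}\operatorname{gap}(x)\le(1-\rho)\operatorname{gap}(x)$. Also $6\tau=\rho\epsilon/4$, which gives the recursion. Every gap is at most $2$, so the final gap is at most $2e^{-\rho I}+\epsilon/4\le\epsilon/2$. ∎

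### A.2 Proof of Theorem 3.4

On every branch, $(Z,Z')$ is built by appending uncovered sequences, so its length is at most $n$. Each round adds $k$ anchors to $Z$. There are therefore at most $n/k$ rounds and at most $n+1$ passes.

A pass has at most $|G|^{k-1}$ root-to-leaf branches, each with at most $P_0$ requests. So $P$ bounds both the embeddings and the Cascade queries. Equation (2) bounds the measurements.

The whole execution is a client, so assume the event of Lemma A.2. In the last pass, follow at each fork the grid value nearest to the true fitness of the new anchor. On this branch $\|g-(F(z))_{z\in Z'}\|\le\tau$ at all times. Each answer has three sources of error: interpolation, Cascade and the guesses. Each contributes at most $\tau$, the last because $\|w'\|\le1$. The branch is thus a $3\tau$-accurate run, and it finishes because the pass is not abandoned. ∎

### A.3 Measurements and Rounds

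We use failure probability $\delta/2$ in each subroutine.

**Selection from a list.** Given a list $\mathcal L$, call a fresh $\mathrm{Score}_{\epsilon/8}(\mathcal L)$ and output the top sequence. This loses at most $\epsilon/2$ against the best member of $\mathcal L$. It takes one round and, by (2),
$$O\big(\iota^4d(\iota+\ln|\mathcal L|)/\epsilon^2\big) \tag{3}$$
measurements.

**Part (a).** With $\tau$ as in (1), we have $n=O(d\iota)$, $\log(n/\tau)=O(\iota)$, $\ln|G|=O(\iota)$ and $\ln P_0=O(k\iota)$. For any $P=e^{O(k\iota)}$, the bound (2) is
$$O(\iota^5dk/\tau^2)=O\big(\iota^5d\kappa^2/(k\epsilon^2)\big).$$

If $\kappa\le d$, run Climb and answer each step by one call to the same $\mathrm{Score}_\tau$. This takes $I=O(\iota\kappa/k)$ rounds, and Lemma A.3 applies.

If $\kappa>d$, run Algorithm 1 on Climb. By Theorem 3.4 and Lemma A.3, the returned list contains a sequence of gap at most $\epsilon/2$. Select from this list. The total number of rounds is at most $n/k+1$. The cost (3) is $O(\iota^5dk/\epsilon^2)$, which is within the claimed bound because $k\le\kappa$.

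We may halt whenever Cascade exceeds the update count in Lemma A.2. For $k=1$, the number of arithmetic operations is then polynomial.

**Part (b).** If $N\le d$, select from $\mathcal L=\bar{\mathcal X}$, which has at most $b^N$ members.

If $N>d$, take $k=1$ in (1) and choose a $3\tau$-net of the unit ball with at most $\tau^{-d}$ points. For each net point $\theta'$, run Climb with the answers $\langle\theta',\phi(x)\rangle$. This needs no measurements, and one of the runs is $3\tau$-accurate. Select from the list of outputs.

In both cases (3) gives the claim. ∎

### A.4 Final Regret Bound

We prove part (c). Put $\bar\epsilon=\kappa\sqrt{\iota^5d/(kT)}$, which is at least $T^{-1/2}$. If $\bar\epsilon\ge1$, the trivial bound $2T$ suffices. Otherwise run epochs with targets $\epsilon=1,\frac12,\frac14,\dots$, ending with the first target that is at most $\bar\epsilon$. Then measure the final sequence repeatedly. Stop as soon as $T$ measurements have been made.

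An epoch takes $I$ steps from the current sequence, with $\tau,I$ as in (1). Let $J=\lceil\log_2(1/(3\tau))\rceil$. The epoch uses $J$ fresh copies of Score. Copy $j$ has parameter $2^{-j-1}$, so its answers are $2^{-j}$-accurate.

A step from $x$ starts with $\mathcal C_1=\mathcal N^k(x)$. Copy $j$ scores $\mathcal C_j$, and $\mathcal C_{j+1}$ keeps the sequences within $2^{1-j}$ of the top score. The step moves to the top sequence of $\mathcal C_J$.

There are $O(\iota^2)$ copies in all. Once the noise of the other copies is fixed, the rest of the algorithm is a client of any given copy. Choose equal failure probabilities that sum to $1/T$. Failure then contributes at most $2$ to the regret, so assume all copies are accurate.

The best member of $\mathcal N^k(x)$ is never eliminated, and each step loses at most $2^{1-J}\le6\tau$ against it. By Lemma A.3 and induction over epochs, the current gap is at most $2\epsilon$ during an epoch and at most $\epsilon/2$ at its end. Every member of $\mathcal C_j$ therefore has gap at most $2\epsilon+2^{3-j}$.

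Copy $j$ measures only such sequences. By (2), it makes $O(\iota^5dk4^j)$ measurements. Since $2^J\le1/\tau$ and $\tau\le\epsilon$, the regret of the epoch is
$$O\Big(\iota^5dk\sum_{j\le J}4^j(\epsilon+2^{-j})\Big)=O\Big(\frac{\iota^5dk\epsilon}{\tau^2}\Big)=O\Big(\frac{\iota^5d\kappa^2}{k\epsilon}\Big).$$
The last target exceeds $\bar\epsilon/2$, so these terms sum to $O(T\bar\epsilon)$. The remaining measurements add at most $T\bar\epsilon$. ∎

## B Proof of Theorems 3.6 and 3.7

The hard landscape is a chain of gates. The embedding reveals whether a gate is open, but only fitness gives hints about its key. The features that carry the hints for a key appear only after the previous gate has been opened.

### B.1 A Gated Landscape

Let $\kappa\ge2N$. Take positive integers $k,M$ and an even $m\ge2$, with $2k\le N$ and $12kM\le\kappa$.

Reserve two *registers* of $k$ *slots* each. The slots are disjoint sets of $\lceil m/(q-1)\rceil$ sites. In each slot, label $m$ distinct mutations by $1,\dots,m$. A slot *reads* $c$ in $x$ if mutation $c$ is the only mutation of $x$ in that slot. Otherwise it reads $0$.

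Gate $j\in[M]$ uses register $j\bmod2$. Write $a_j(x)\in\{0,\dots,m\}^k$ for the reading of that register. The gate has a *key* $s_j\in[m]^k$ and an accepting set $A_j\subseteq[m]^k$ containing $s_j$. The sequence $x$ *opens* gate $j$ if $a_j(x)\in A_j$. Its *level* $\operatorname{lev}(x)$ is the largest gate it opens, or $0$ if there is none.

If $x$ has level $j<M$, let $\operatorname{match}(x)$ count the coordinates where $a_{j+1}(x)$ agrees with $s_{j+1}$. At level $M$, put $\operatorname{match}(x)=0$. Set $H(j)=3kj$ for $j<M$, $H(M)=\kappa/2$, and $\Delta=4\epsilon/\kappa$. Define
$$F(x)=\Delta\big[H(\operatorname{lev}(x))+2\operatorname{match}(x)-|x|\big].$$

For $(j,i,c)\in[M]\times[k]\times[m]$, let $\psi_{j,i,c}(x)$ indicate that $j=\operatorname{lev}(x)+1$ and $a_j(x)_i=c$. Let $\chi_{j,i,c}$ indicate that $s_{j,i}=c$. With $\beta=\lceil\sqrt\kappa\rceil$, put
$$\phi(x)=\Big(\frac{H(\operatorname{lev}(x))-|x|}{\kappa},\ \frac{\psi(x)}{\beta}\Big),\qquad\theta=(\kappa\Delta,\ 2\Delta\beta\chi).$$
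The embedding depends on the gates only through $\operatorname{lev}(x)$.

**Lemma B.1.** *The pair $(\phi,\theta)$ is an instance in dimension $1+Mkm$. Every sequence of level below $M$ has gap greater than $\epsilon$.*

*Proof.* Clearly $F=\langle\theta,\phi\rangle$. Also $\|\phi(x)\|^2\le\frac14+k/\kappa\le1$, and
$$\|\theta\|^2\le\kappa^2\Delta^2+16\kappa\Delta^2Mk\le\tfrac73(\kappa\Delta)^2\le1 .$$

At level $M$, the best fitness is $\Delta(\kappa/2-k)$, attained when $|x|=k$. At lower levels, $\operatorname{match}(x)\le\min\{k,|x|\}$ gives $F(x)\le\Delta(\kappa/4-2k)$. So $F^\star=\Delta(\kappa/2-k)$, and the gaps at lower levels exceed $\kappa\Delta/4=\epsilon$.

All gaps are at most $\Delta(\kappa/2+N)\le\kappa\Delta$. It therefore suffices to find, for each non-optimal $x$, a single-site move that gains at least $\Delta$.

Let $j=\operatorname{lev}(x)$. Call a mutation *useful* if $j\ge1$ and it lies in the register of gate $j$, or if $j<M$ and it is one of the $k$ mutations that spell $s_{j+1}$ in the register of gate $j+1$.

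*Suppose some mutation of $x$ is not useful.* Revert it. The level cannot fall. If it stays the same, $\operatorname{match}$ does not fall and the gain is at least $\Delta$. If it rises, the gain is at least $\Delta(3k-2k+1)$.

*Suppose all mutations of $x$ are useful.* Then $j<M$, since $x$ is not optimal. Gate $j+1$ is closed, so some mutation of $s_{j+1}$ is missing and its slot is empty. Add it. The result has at most $2k\le N$ mutations, and the level cannot fall. If it stays the same, the gain is $\Delta$. If it rises, the gain is at least $\Delta(3k-2(k-1)-1)\ge\Delta$. ∎

**Remark B.2.** The function $f^\star(z)=\min\{\langle\theta,z\rangle,F^\star\}$ is concave, and $F=f^\star\circ\phi$. Within distance $1/(2\kappa)$ of $\phi(x)$ it rises by at most $\Delta$, and it does not rise at all if $x$ is optimal. One move therefore matches its maximum over that ball.

### B.2 Passing the Gates

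Draw the keys independently and uniformly. Let $E_j(t)$ be the event that the algorithm embeds a sequence opening gate $j$ at a time when it has made at most $t$ measurements at level $j-1$. Let $p$ be the probability that it ever embeds a sequence of level $M$. By Lemma B.1, $p$ bounds its average success probability.

**Lemma B.3.** *If $R<M$, then $p\le\sum_j\Pr[E_j(0)]$. If $t>0$ and $T\le Mt/2$, then*
$$p\le\sum_j\Pr[E_j(0)]+\frac2M\sum_j\Pr[E_j(t)].$$

*Proof.* Suppose a sequence of level $M$ is embedded and no $E_j(0)$ occurs. The first embedding at any level $j\ge1$ must follow a measurement at level $j-1$. That measurement must follow an embedding at level $j-1$. By downward induction every level is embedded. Moreover, the first measurements at levels $0,\dots,M-1$ lie in distinct rounds, so $R\ge M$.

If also $T\le Mt/2$, at least $M/2$ of these levels receive at most $t$ measurements. Then at least $M/2$ of the events $E_j(t)$ occur. Markov's inequality completes the proof. ∎

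The next lemma, proved in Appendix C, bounds what the hints reveal about one key.

**Lemma B.4.** *Let $s$ be uniform in $[m]^k$, with $m$ even, and let $\omega>0$. A randomized procedure makes at most $m/(32\omega)^2$ adaptive observations. Each chooses $a\in\{0,\dots,m\}^k$ and returns $\omega\,|\{i:a_i=s_i\}|$ plus independent standard Gaussian noise.*

*(i) For each $i$, the parity of $s_i$ can be predicted from the transcript and the other coordinates of $s$ with probability at most $33/64$.*

*(ii) If $k\ge20$, a list of at most $2^{k/2}$ keys computed from the transcript contains $s$ with probability at most $1/5$.*

### B.3 Proof of Theorem 3.6

**Part (a).** Take $A_j=\{s_j\}$ and
$$k=\lceil2\log_2Q\rceil,\qquad M=\Big\lfloor\frac{\min\{d,\kappa\}}{12k}\Big\rfloor,\qquad m=2\Big\lfloor\frac{d}{4Mk}\Big\rfloor .$$
The bounds on $Q$ give $20\le k\le2.1\log_2Q\le\min\{d,N\}/12$. Hence $M\ge1$, $M\ge\min\{d,\kappa\}/(24k)$, and $d/4\le Mkm\le d/2$.

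The embedding thus fits in $\mathbb R^d$ after padding with zeros. The registers fit in the sequence because
$$2k\Big\lceil\frac m{q-1}\Big\rceil\le\frac d{q-1}+2k\le L .$$

Fix $j$ and condition on all other keys. Run the algorithm in a modified landscape in which gate $j$ never opens, with all formulas otherwise unchanged. Using the same randomness, the real and modified runs agree until the algorithm first asks to embed a sequence with $a_j(x)=s_j$.

In the modified run, embeddings do not depend on $s_j$. Measurements depend on it only at level $j-1$. After subtracting a known term, these are observations as in Lemma B.4 with $\omega=2\Delta$.

Stop the modified run just before the number of such observations exceeds $t$. The event $E_j(t)$ implies that $s_j$ is among the at most $Q\le2^{k/2}$ readings $a_j(x)$ embedded so far. For $t=0$, this list is independent of $s_j$. Therefore
$$\Pr[E_j(0)]\le Qm^{-k}\le\frac1Q,\qquad\Pr[E_j(t)]\le\frac15\quad\text{for }t=\frac m{(64\Delta)^2}.$$

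Since $Q\ge d$, we have $M/Q\le1/240$. Lemma B.3 gives $p<1/2$ whenever $R<M$ or $T\le Mt/2$. Finally,
$$\frac{Mt}2=\frac{Mm\kappa^2}{2^{17}\epsilon^2}\ge\frac{d\kappa^2}{2^{19}k\epsilon^2}. \tag{4}$$
Both claims follow because $k=\Theta(\ln Q)$.

**Part (c).** Use the same instances with
$$\epsilon=\min\Big\{\frac1{32},\ \kappa\sqrt{\frac d{2^{19}kT}}\Big\}.$$
By (4), $T\le Mt/2$. With probability greater than $1/2$, every measured sequence therefore has gap above $\epsilon$. The average regret is at least $\epsilon T/2$, so some instance has at least this regret.

**Part (b).** This is the usual argument for simultaneous bandit problems (see Lattimore and Szepesvári 2020), arranged to respect navigability. Take one register, one uniform key and no gates, with $k=\lfloor\min\{d,N\}/4\rfloor$ and $m=2\lfloor d/(4k)\rfloor$. The register and the dimension fit as before. Put
$$F(x)=\omega\operatorname{match}(x)-\frac{8\epsilon}N|x|,\qquad\omega=\frac{8\epsilon}k+\frac{8\epsilon}N\le\frac{10\epsilon}k .$$

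Then $F^\star=8\epsilon$, and every gap is at most $16\epsilon$. Reverting a mutation outside the key gains at least $8\epsilon/N$. If there is none, adding a missing mutation of the key gains $8\epsilon/k$. So Condition 3.2 holds for $\kappa\ge2N$.

Let $\psi(x)$ be the indicator vector of the nonzero slot readings. The fitness is linear in $\phi(x)=(|x|/(2N),\psi(x)/\sqrt{2k})$, which has norm at most one and does not depend on the key. The coefficient vector has squared norm $256\epsilon^2+2k^2\omega^2\le1$.

Since $F(x)\le8\epsilon\operatorname{match}(x)/k$, a gap of at most $\epsilon$ requires $\operatorname{match}(x)\ge7k/8$. If $T\le m/(32\omega)^2$, Lemma B.4(i) bounds the expected match of the output by $33k/64$. The success probability is then at most $33/56<2/3$. Hence $T=\Omega(mk^2/\epsilon^2)=\Omega(d\min\{d,N\}/\epsilon^2)$. ∎

### B.4 Proof of Theorem 3.7

Let $\mathsf{ow}$ be a one-way function. That is, it is computable in polynomial time, and for uniform $s\in\{0,1\}^k$, every probabilistic polynomial-time algorithm finds a preimage of $\mathsf{ow}(s)$ with probability $k^{-\omega(1)}$. Measurements are read to polynomially many bits, so Gaussian noise can be simulated with negligible error.

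Fix an integer $a>\max\{1,3/\eta\}$. Use Section B.1 with $k=\lceil N^{1/a}\rceil$, $m=2$ and $M=\lfloor N/(12k)\rfloor$. For large $N$ the registers and the dimension fit. Identify $[2]^k$ with $\{0,1\}^k$ and set
$$y_j=\mathsf{ow}(s_j),\qquad A_j=\{s:\mathsf{ow}(s)=y_j\}.$$
A circuit for $\phi$ can be built in polynomial time from $y_1,\dots,y_M$. To apply Lemma B.3, count a sequence as embedded just before the round in which it is measured, or when it is output.

Consider the following inverter for a challenge $y_j$. It draws the other keys, builds the circuit and runs the algorithm. It can compute every level, and it can simulate every measurement whose level is not $j-1$. At level $j-1$ it omits the term $2\Delta\operatorname{match}(x)$, which lies in $[0,2k\Delta]$. It succeeds if an embedded sequence opens gate $j$.

For each $k$ there are polynomially many pairs $(N,j)$, and the inverter can choose one at random. Its success probability is therefore at most $N^{-\omega(1)}$, uniformly over these pairs.

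Condition on all keys, and stop both the real and the simulated run before they exceed $t$ measurements at level $j-1$. Their Kullback–Leibler divergence is at most $2tk^2\Delta^2$. Pinsker's inequality gives
$$\Pr[E_j(t)]\le k\Delta\sqrt t+N^{-\omega(1)} .$$

Use this with $t=0$ and with $t=(8k\Delta)^{-2}=4N^2/k^2$. By Lemma B.3, $p\le1/4+o(1)$ whenever $R<M$ or $T\le Mt/2$. Here $M=\Theta(N^{1-1/a})$ and $Mt/2=\Theta(N^{3-3/a})$. For large $N$ these exceed $N^{1-\eta}$ and $N^{3-\eta}$. ∎

## C Omitted Proofs in Appendices A and B

### C.1 Proof of Lemma A.1

The first statement holds because $V_Z\succeq\phi(z)\phi(z)^\top$ for $z\in Z$, and $V_Z$ grows with $Z$.

Appending an uncovered sequence more than doubles $\det V_Z$. For a list of length $yd$, the trace bound on the determinant gives
$$2^y\le1+y/\tau^2\le(1+y)/\tau^2\le2^{1+y/2}/\tau^2 .$$
Hence $y\le4\log_2(2/\tau)$.

Finally, put $v=V_Z^{-1}\phi(x)$. Then
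$$\phi(x)=\sum_zw_z\phi(z)+\tau^2v,\qquad\|w\|^2+\tau^2\|v\|^2=v^\top V_Zv\le1 .$$
So $\|w\|\le1$, and the interpolation error is $|\langle\theta,\tau^2v\rangle|\le\tau$. ∎

### C.2 Proof of Lemma A.2

Draw the noise of all group means in advance, as independent vectors $\xi_1,\dots,\xi_K\sim N(0,I_n/\nu)$. Let $\mu_i$ be the fitness of the $i$-th anchor, or $0$ if that anchor is never added.

No query or update touches a coordinate before its anchor is added. On each sample path we may therefore regard the initial state as $h_0=0$ and $h_\ell=\mu+\xi_\ell$ for $\ell\ge1$. Let $U_\ell$ count the updates of $h_\ell$, so that $U_K=0$.

**Step 1: a potential for each layer.** Put $D_\ell=h_{\ell+1}-h_\ell$. An update of $h_\ell$ lowers $\|D_\ell\|^2$ by at least $\alpha^2$. An update of $h_{\ell+1}$ occurs only when $|\langle w,D_\ell\rangle|\le\alpha$, so it raises $\|D_\ell\|^2$ by at most $3\alpha^2$. Downward induction on $\ell$ shows that all $U_\ell$ are finite.

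Let $\zeta_\ell$ be the initial value of $D_\ell$, and let $\zeta_\ell+u_\ell$ be its final value. Then
$$\alpha^2(U_\ell-3U_{\ell+1})\le\|\zeta_\ell\|^2-\|\zeta_\ell+u_\ell\|^2\le\frac{\langle\zeta_\ell,u_\ell\rangle^2}{\|u_\ell\|^2}, \tag{5}$$
where $0/0=0$. For $\ell\ge1$ we have $\zeta_\ell=\xi_{\ell+1}-\xi_\ell$.

**Step 2: replaying the interaction.** The *log* of layer $j$ lists the query number and the sign of each update of $h_j$. We claim that, for $0\le j<K$, all anchors and queries are determined by $\xi_1,\dots,\xi_j$ and the log of layer $j$.

To replay the interaction, maintain $h_0,\dots,h_j$. On each query, apply the update rule to the layers below $j$ until it no longer applies. If the next log entry belongs to this query, apply it to $h_j$ and repeat. Otherwise answer $\langle w,h_0\rangle$ and let the client continue.

Updates of layers above $j$ do not alter $D_0,\dots,D_{j-1}$. So this procedure reproduces the real run, which proves the claim.

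**Step 3: a union bound over logs.** Fix $1\le\ell<K$ and condition on $\xi_1,\dots,\xi_{\ell-1}$. By Step 2, $u_\ell$ is a function of the logs of layers $\ell-1$, $\ell$ and $\ell+1$. Define this function to be zero on logs that cannot be replayed.

There are at most $(6P)^v$ triples of logs of total length $v$. Each gives a vector $u$ that is independent of $\zeta_\ell\sim N(0,2I_n/\nu)$. Since $4\Lambda/\nu\le\alpha^2/16$,
$$\Pr\Big[\frac{\langle\zeta_\ell,u\rangle^2}{\|u\|^2}>\frac{\alpha^2v}{16}\Big]\le2e^{-v\Lambda}.$$

If $v=0$ then $u=0$. Sum over $v\ge1$ and over $\ell$, and apply (5). Except with probability $24KPe^{-\Lambda}$,
$$U_\ell-3U_{\ell+1}\le\tfrac1{16}(U_{\ell-1}+U_\ell+U_{\ell+1})\qquad(1\le\ell<K). \tag{6}$$

**Step 4: the counts decay.** If $U_{\ell+1}\le U_\ell/8$, then (6) gives $\frac{71}{128}U_\ell\le\frac1{16}U_{\ell-1}$, and hence $U_\ell\le U_{\ell-1}/8$. Starting from $U_K=0$, this holds for all $\ell\ge1$.

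Except with probability $2ne^{-\Lambda}$, every coordinate of $\xi_1$ is at most $1$ in absolute value. Then $\|\zeta_0\|^2=\|\mu+\xi_1\|^2\le4n$, and (5) gives $U_0\le7n/\alpha^2$. The total number of updates is thus at most $8n/\alpha^2$.

Since $(K+1)^2\le4^K$ and $2^K\ge64n/\tau^2$, we have $7n/\alpha^2<8^{K-1}$. Therefore $U_{K-1}=0$.

**Step 5: the top layer is accurate.** Consider the replay from $\xi_1,\dots,\xi_{K-1}$ with an empty log for layer $K-1$. Its queries are independent of $\xi_K$. Except with probability $2Pe^{-\Lambda}$, they all satisfy $|\langle w,\xi_K\rangle|\le\alpha$.

When $U_{K-1}=0$, these are the real queries. At the moment a query is answered,
$$|\langle w,h_0-\mu\rangle|\le\sum_{\ell<K}|\langle w,D_\ell\rangle|+|\langle w,\xi_K\rangle|\le(K+1)\alpha=\tau .$$
The total failure probability is at most $26K(P+n)e^{-\Lambda}=\delta$. ∎

### C.3 Proof of Lemma B.4

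Let $Y$ be the transcript, including the randomness of the procedure, and put $t=m/(32\omega)^2$.

**(i)** Fix all coordinates of $s$ except the $i$-th. Let $\mathbb P_c$ be the law of $Y$ when $s_i=c$. Let $\mathbb P_0$ be its law when coordinate $i$ never contributes to an observation.

If $n_c$ counts the observations with $a_i=c$, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_c)=\omega^2\mathbb E_0[n_c]/2$ and $\sum_cn_c\le t$. By the inequalities of Pinsker and Jensen,
$$\frac1m\sum_{c=1}^m\mathrm{TV}(\mathbb P_0,\mathbb P_c)\le\sqrt{\frac{\omega^2t}{4m}}=\frac1{64}.$$
Under $\mathbb P_0$, a predicted parity is correct for exactly half of the values $c$. The success probability is therefore at most $\frac12+\frac1{64}$.

**(ii)** Let $\pi$ be the vector of parities of $s$, and let $\mathsf H$ denote entropy in bits. Conditional entropy is at least the negative logarithm of the best guessing probability. The chain rule and (i) give
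$$\mathsf H(\pi\mid Y)\ge\sum_i\mathsf H(\pi_i\mid Y,s_{-i})\ge k\log_2\frac{64}{33}\ge0.955k .$$

Let $p'$ be the probability that $\pi$ is the parity vector of some listed key. This is at least the probability that $s$ is listed. Conditioning on whether this event occurs,
$$\mathsf H(\pi\mid Y)\le1+p'k/2+(1-p')k .$$
Hence $p'\le2/k+0.09\le1/5$. ∎
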